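# Sampling-Independent Noise Gain Forces Compact Symmetry: Multi-Rate Estimation of Bracket-Generating Driftless Systems on Compact Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attitude can be estimated from intermittent, multi-rate vector measurements however long the sampling periods are. This paper determines which other systems and sensors allow this with bounded noise amplification, among smooth bracket-generating driftless systems on compact manifolds with exactly known inputs. Let $\Gamma(T)$ be the smallest worst-case gain from measurement noise to asymptotic error that any estimator achieves when the input is bounded by one and every sensor reports at least once in each time interval of length $T$. For all smooth sensors, $\Gamma(T)$ grows either at least exponentially or at least like $T^\kappa$, where $\kappa$ is an integer. The alternative and the integer depend only on the dynamics. For equivariant sensors that jointly embed the state, the growth is exactly of this type. Moreover, $\kappa=0$ if and only if the system is generated by the action of a compact Lie group. We then characterize the sensors for which $\Gamma$ is bounded and, for all of them, construct a globally exponentially stable hybrid observer with a continuous estimate. On $SO(3)$, such sensors can be chosen if and only if two of them have at least three channels each or one has at least five.

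## I. Introduction

The state of a vehicle is usually estimated by integrating fast velocity measurements and correcting the result with slower sensors, each running on its own clock. The standard general method starts from a continuous-time observer and predicts its outputs between samples [1], [2]. It typically yields a maximum allowable sampling period, and a noise bound that deteriorates as this period is approached. A sufficient condition under which no restriction on the period is needed is given in [2].

Attitude estimation behaves differently. Building on geometric observers such as [3], [4], the schemes of [5], [6] handle multi-rate vector measurements with almost global convergence. Wang and Tayebi [7] obtained global asymptotic stability with a continuous estimate. Their result holds for every finite bound on the sampling gaps, and their design does not use this bound [7, Remark 4]. They also suggested extensions to other systems on manifolds. This raises a basic question: *is Lie group symmetry only a convenient tool for designing such observers, or is it necessary for their performance?*

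The closest converse results concern particular observer structures. Sanfelice and Praly [8] derive metric conditions from the existence of continuous-time observers whose error decreases in a Riemannian distance. Continuing [9], van Goor and Mahony [10] prove that a controllable system admits a synchronous model if and only if it is induced by a Lie group action. Neither result limits what an arbitrary estimator can achieve from sampled data. As shown in Section VI, a system with a synchronous model can have bounded, linear or exponential noise amplification.

This paper answers the question for bracket-generating driftless systems on compact manifolds, with exact inputs and worst-case sampling and measurement noise. The contributions are as follows.

1) *Growth law:* Each system is either of exponential type or has an integer degree $\kappa$ smaller than its dimension. No estimator has a noise gain growing more slowly than exponentially, or than $T^\kappa$, respectively. Equivariant sensors that jointly embed the state attain this type of growth (Theorem 1).

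2) *Necessity of symmetry:* The degree is zero exactly for actions of compact Lie groups. Thus even a sublinear gain forces this structure. For every other system, arbitrarily small noise causes an error of fixed size when sampling is slow enough (Theorem 1).

3) *Exact condition and global observer:* We give a necessary and sufficient condition on arbitrary smooth sensors for the gain to be bounded. Under this condition, one finite-dimensional hybrid observer gives a continuous, globally exponentially convergent estimate for every schedule with bounded gaps (Theorem 2).

4) *Attitude sensors:* We find exactly which channel counts permit a bounded gain on $SO(3)$. In particular, no finite collection of continuous one- or two-channel sensors can replace the two vector sensors of [7] (Theorem 3).

The main technical step is an integer growth law for products of matrices from a set closed under inversion. Such a law is known for finite sets of integer matrices [11], but it fails for general sets [12], [13].

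Section II collects preliminaries and Section III states the problem. Section IV gives the growth law and Section V the observer. Section VI contains examples and the result on attitude sensors. The longer proofs are in the appendices.

## II. Preliminary Material

### A. Notations and Definitions

Throughout, $M$ is a compact connected smooth manifold without boundary, of dimension $n\ge1$, with a Riemannian distance $d$. The Euclidean and operator norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. An *embedding* of $M$ is a smooth injective immersion. We write $f\asymp g$ if $f/g$ lies between two positive constants for all arguments at least one. The constants $c,C>0$ may change from line to line.

The *radical* $\mathfrak N$ of a real algebra $\mathfrak A$ of $n\times n$ matrices containing $I$ is its largest nilpotent ideal. The span of the products of $j$ elements of $\mathfrak N$ is denoted by $\mathfrak N^j$, with $\mathfrak N^0:=\mathfrak A$. One has $\mathfrak N^n=0$ and
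$$\mathfrak N=\{X\in\mathfrak A:\operatorname{tr}(XY)=0\ \text{ for all }Y\in\mathfrak A\}.\tag{1}$$
By Wedderburn's principal theorem, $\mathfrak A=\mathfrak A_0\oplus\mathfrak N$ for some subalgebra $\mathfrak A_0$ containing $I$ [14].

### B. Driftless Systems

Consider the system
$$\dot x=\sum_{j=1}^p u_jf_j(x),\qquad x\in M,\tag{2}$$
with smooth vector fields $f_j$ and measurable inputs satisfying $\|u(t)\|\le1$.

**Assumption 1.** The fields $f_j$ and their iterated Lie brackets span the tangent space at every point.

Let $G_T$ be the set of flow maps $x(0)\mapsto x(T)$ of (2). Inputs can be set to zero, concatenated and reversed. Hence $G_T$ contains the identity, $G_SG_T=G_{S+T}$ and $G_T^{-1}=G_T$. In particular, $G:=\bigcup_TG_T$ is a group of diffeomorphisms. Fix $x_0\in M$. We use three standard facts [15], [16].

- (F1) $G_T$ is compact in the $C^1$ topology, because the flow and its derivative depend continuously on the input in the weak topology.
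- (F2) Under Assumption 1, $G_{T_0}x_0=M$ for some $T_0$ (the Chow–Rashevskii theorem and compactness).
- (F3) Under Assumption 1, each $x\in M$ is the value of some map $\tau\mapsto e^{\tau_rf_{j_r}}\circ\cdots\circ e^{\tau_1f_{j_1}}(x_0)$ at a point where this map is a submersion.

The largest Lipschitz constant of a map in $G_T$ is
$$L(T):=\sup\{\|Dg(x)\|:g\in G_T,\ x\in M\}.$$
It is nondecreasing, and $1\le L(T)\le e^{CT}$.

### C. Hybrid Systems Framework

Hybrid systems are understood as in [17]. A solution may flow in the flow set and may jump in the jump set. We suppress the jump counter, so a bound stated at time $t$ holds both before and after each jump at that time. Simultaneous jumps may be processed in any order.

## III. Problem Statement

The input of (2) is known. There are $N$ smooth sensors $h_i:M\to\mathbb R^{m_i}$, and sensor $i$ delivers the samples
$$y_k^i=h_i(x(t_k^i))+v_k^i,\qquad \|v_k^i\|\le\varepsilon,\qquad k\ge1.\tag{3}$$
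We call $m_i$ its number of *channels*. The sampling model is that of [7].

**Assumption 2.** For some $T_m>0$, which may depend on the schedule, $0\le t_1^i\le T$ and $T_m\le t_{k+1}^i-t_k^i\le T$ for all $i,k$.

An *estimator* is any causal map from the input, the sampling times and the samples to an estimate $\hat x(t)\in M$. It may know $T$ and $\varepsilon$, be discontinuous, and have unlimited memory. Define
$$E(T,\varepsilon):=\inf_{\text{estimators}}\ \sup\ \limsup_{t\to\infty}d(\hat x(t),x(t)),\qquad \Gamma(T):=\sup_{\varepsilon>0}\frac{E(T,\varepsilon)}{\varepsilon}.\tag{4}$$
The supremum in $E$ is over all initial states, inputs, noises and schedules satisfying Assumption 2. The objective is to determine how $\Gamma(T)$ grows, and to construct an observer whenever $\Gamma$ is bounded.

**Remark 1.** If the input is bounded by $\Omega$ and the gaps by $T_M$, rescaling time gives $T=\Omega T_M$. Thus $\Gamma$ must be bounded if the noise gain is to be independent of the sampling periods, or independent of the speed for a fixed $T_M$.

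The upper bounds of Theorem 1 use the following condition. The lower bounds and Theorem 2 do not.

**Assumption 3 (equivariant sensors).** The map $(h_1,\dots,h_N)$ is an embedding. Each $h_i$ is a submersion onto an embedded submanifold of $\mathbb R^{m_i}$. Moreover, $h_i(x)=h_i(x')$ implies $h_i(gx)=h_i(gx')$ for all $g\in G$.

For any system, a single sensor that embeds $M$ satisfies Assumption 3. For the attitude kinematics, so do vector sensors $h_i(R)=R^\top r_i$ when two of the $r_i$ are non-collinear.

## IV. Growth of the Optimal Noise Gain

### A. Reduction to the Flow Maps

For $\mathbf g=(g_1,\dots,g_N)$, put
$$\Psi_{\mathbf g}(x):=(h_1(g_1x),\dots,h_N(g_Nx)),\qquad \Delta_{\mathbf g}(x,x'):=\max_i\|h_i(g_ix)-h_i(g_ix')\|.$$
For a set $\mathcal K$ of diffeomorphisms, put
$$a(\mathcal K):=\inf\Big\{\frac{\Delta_{\mathbf g}(x,x')}{d(x,x')}:\ \mathbf g\in\mathcal K^N,\ x\ne x'\Big\}.$$
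The maps $g_i$ vary independently because the sensors report at different times. The next lemma uses the two-point argument of optimal recovery [18].

**Lemma 1.** *If $\varepsilon\ge0$, $\mathbf g\in (G_{T/(2N)})^N$ and $\Delta_{\mathbf g}(x,x')\le2\varepsilon$, then*
$$E(T,\varepsilon)\ge\tfrac12d(x,x').\tag{5}$$
*Moreover, with $1/0=\infty$,*
$$\frac1{a(G_{T/(2N)})}\le\Gamma(T)\le\frac2{a(G_T)}.\tag{6}$$

*Proof.* Take a $T$-periodic input that produces $g_1,g_1^{-1},\dots,g_N,g_N^{-1}$ in succession, each in time $T/(2N)$. Sample sensor $i$ once per period, just after $g_i$ is produced. The trajectories from $x$ and $x'$ are $T$-periodic, and the samples $\frac12(h_i(g_ix)+h_i(g_ix'))$ are admissible for both. At each time $kT$, the common estimate is at distance at least $d(x,x')/2$ from $x$ or from $x'$. This proves (5), which implies the first inequality in (6).

For the second inequality, let $t\ge T$. Let $g_i\in G_T$ be the known backward flow from time $t$ to the latest sampling time of sensor $i$. Choose any $\hat x(t)$ such that each $h_i(g_i\hat x(t))$ is within $\varepsilon$ of that sensor's latest sample. The true state is one such point, and $\Delta_{\mathbf g}(\hat x(t),x(t))\le2\varepsilon$. ∎

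**Lemma 2.** *If $\mathcal K$ is compact in the $C^1$ topology, then $a(\mathcal K)>0$ if and only if $\Psi_{\mathbf g}$ is an embedding for every $\mathbf g\in\mathcal K^N$.*

*Proof.* If $a(\mathcal K)>0$, each $\Psi_{\mathbf g}$ has a Lipschitz inverse and is therefore an embedding. If $a(\mathcal K)=0$, take a minimizing sequence converging to some $(\mathbf g,x,x')$. If $x\ne x'$, then $\Psi_{\mathbf g}(x)=\Psi_{\mathbf g}(x')$. If $x=x'$, the normalized differences of the two points in a chart accumulate at a unit vector in $\ker D\Psi_{\mathbf g}(x)$. ∎

**Remark 2.** By (F1) and these two lemmas, $\Gamma(T)$ is finite for every $T$ if and only if $\Psi_{\mathbf g}$ is an embedding for every $\mathbf g\in G^N$.

### B. Growth Analysis

The *monodromy group* of (2) consists of the linearizations of its closed motions at $x_0$:
$$\mathcal H:=\{Dg(x_0):g\in G,\ gx_0=x_0\}\subset GL(T_{x_0}M).$$

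**Definition 1.** System (2) is of *exponential type* if some element of $\mathcal H$ has an eigenvalue off the unit circle. Otherwise, its *degree* is
$$\kappa:=\max\{j\ge0:\mathfrak N^j\ne0\}\in\{0,\dots,n-1\},\tag{7}$$
where $\mathfrak N$ is the radical of the algebra spanned by $\mathcal H$.

**Proposition 1.** *Let $S\subset GL(n,\mathbb R)$ be bounded, with $I\in S=S^{-1}$, and let $\mathcal H$ be the group that it generates. Suppose that all eigenvalues of all elements of $\mathcal H$ have modulus one. Then, with $\kappa$ given by (7),*
$$\sup\{\|s_1\cdots s_m\|:s_1,\dots,s_m\in S\}\asymp m^\kappa.$$

*Proof.* See Appendix A. ∎

**Remark 3.** The block triangular structure of such groups is classical [19], as are polynomial upper bounds (see [13]). The point of Proposition 1 is the matching lower bound. Without closure under inversion, the maximal product norm of a pair of matrices can grow like $m^{1/3}$ [13].

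**Definition 2.** System (2) is *rotational* if there are an embedding $F:M\to\mathbb R^q$ and skew-symmetric matrices $A_j$ such that $DF(x)f_j(x)=A_jF(x)$ for all $x$ and $j$.

**Proposition 2.** *Under Assumption 1, the following are equivalent:*

*(a) $L$ is bounded;*

*(b) $G$ is equicontinuous;*

*(c) system (2) is rotational;*

*(d) the $f_j$ are infinitesimal generators of a smooth transitive action of a compact connected Lie group on $M$.*

*Proof.* See Appendix B. ∎

The link between equicontinuous transitive actions and compact homogeneous spaces is classical [20]. Appendix B supplies the smooth version needed here. The first main result follows.

**Theorem 1.** *Consider (2)–(4) on the compact manifold $M$, under Assumption 1 and with arbitrary smooth sensors.*

*1) If (2) is of exponential type, then $\Gamma(T)\ge ce^{\mu T}$ for some $c,\mu>0$ and all $T\ge1$. Under Assumption 3, also $\Gamma(T)\le Ce^{CT}$.*

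*2) If (2) has degree $\kappa$, then $\Gamma(T)\ge cT^\kappa$ for some $c>0$ and all $T\ge1$. Under Assumption 3, $\Gamma(T)\asymp T^\kappa$.*

*3) System (2) has degree zero if and only if it is rotational. In particular, it is rotational if $\liminf_{T\to\infty}\Gamma(T)/T=0$ for some choice of sensors.*

*4) If (2) is not rotational, there is $\delta_0>0$, independent of the sensors, such that for every $\varepsilon>0$ one has $E(T,\varepsilon)\ge\delta_0$ for all sufficiently large $T$.*

*Proof.* See Appendix C. ∎

**Remark 4.** Item 4 shows that nonlinear gains do not avoid the conclusion. Any asymptotic error bound that is independent of $T$ and tends to zero with $\varepsilon$ forces the system to be rotational. All the lower bounds use only periodic inputs and periodic sampling, with a common period and different phases.

## V. Hybrid Observer with Sampling-Independent Guarantees

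### A. Observer Design

For a rotational system, identify $M$ with $F(M)$. Then
$$\dot x=A(u)x,\qquad A(u):=\sum_ju_jA_j.$$
Let $K\subset SO(q)$ be the closed group generated by the matrices $e^{tA_j}$, and let $\mathfrak k$ be its Lie algebra. The group $K$ is compact and connected, and it acts transitively on $M$. Its transformations of $M$ form the closure of $G$. After scaling $F$, we may assume that $M$ lies on the unit sphere. The Euclidean distance on $M$ is equivalent to $d$.

**Assumption 4.** System (2) is rotational, and $\Psi_Q$ is an embedding for every $Q=(Q_1,\dots,Q_N)\in K^N$.

Let $\Pi_z$ be the orthogonal projection onto $T_zM$. Under Assumption 4, there are $0<\alpha\le\ell$ and $r>0$ such that, for all $Q\in K^N$ and $x,z\in M$,
$$\alpha\|z-x\|\le\|\Psi_Q(z)-\Psi_Q(x)\|\le\ell\|z-x\|,\tag{8}$$
$$\|D\Psi_Q(z)\Pi_z(z-x)-\Psi_Q(z)+\Psi_Q(x)\|\le\tfrac\alpha2\|z-x\|\quad\text{if }\|z-x\|\le r.\tag{9}$$
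Indeed, (8) follows from Lemma 2. The left side of (9) is uniformly $O(\|z-x\|^2)$, by Taylor's formula and because $(I-\Pi_z)(z-x)=O(\|z-x\|^2)$.

For a desired rate $\lambda>0$, choose
$$k_o=\frac{2\lambda}{\alpha^2},\qquad\gamma=\frac{2\ell}{\alpha^2},\qquad\delta=\frac{\alpha r}2,\qquad s_0=\frac\delta{2\ell},\qquad\eta_0=\frac{s_0}{2\gamma}.\tag{10}$$
Let $\Theta\subset M$ be a finite set such that every point of $M$ is within $\eta_0/\ell$ of it. Since $K$ is compact and connected, there is $\theta_M$ such that every element of $K$ equals $e^\theta$ for some $\theta\in\mathfrak k$ with $\|\theta\|_F\le\theta_M$.

The observer states are $Q_i\in K$, $\hat y_i\in\mathbb R^{m_i}$, $z\in M$ and $\theta\in\mathfrak k$ with $\|\theta\|_F\le\theta_M$. Define
$$\phi(z):=\|\Psi_Q(z)-\hat y\|,\qquad\mu_\phi:=\phi(z)-\min_{z'\in\Theta}\phi(z').$$
With $\nabla$ denoting the gradient on $M$ for the induced metric, the observer is
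$$\begin{cases}\dot Q_i=-Q_iA(u),\quad\dot{\hat y}_i=0,&t\ne t_k^i,\\ Q_i^+=I,\quad\hat y_i^+=y_k^i,&t=t_k^i,\end{cases}\tag{11a}$$
$$\begin{cases}\dot z=A(u)z-k_o\nabla(\tfrac12\phi^2)(z),\quad\dot\theta=[A(u),\theta]-\lambda\theta,&\mu_\phi\le\delta,\\ z^+\in\arg\min_\Theta\phi,\quad e^{\theta^+}z^+=e^\theta z,\quad\|\theta^+\|_F\le\theta_M,&\mu_\phi\ge\delta,\end{cases}\tag{11b}$$
$$\hat x=e^\theta z.\tag{11c}$$
A suitable $\theta^+\in\mathfrak k$ exists by transitivity. A jump of (11b) is called a *switch*.

**Remark 5.** Each $Q_i$ transports the present state back to the latest sample of sensor $i$, in the spirit of the predictor in [5]. Hysteresis switching over a finite set comes from synergistic feedback [21] and from [7]. The offset $\theta$ absorbs each switch and then decays. It is related to the auxiliary variable of [7] and to the smoothing step of [6]. Unlike those designs, (11) does not need the outputs to obey closed equations of their own.

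### B. Stability Analysis

Define the memory error $\eta:=\|\Psi_Q(x)-\hat y\|$ and the total error
$$\zeta:=\|z-x\|+\|\theta\|_F+\eta.$$

**Theorem 2.** *Consider (2)–(4) on the compact manifold $M$, under Assumption 1 and with arbitrary smooth sensors. Then $\sup_T\Gamma(T)<\infty$ if and only if Assumption 4 holds. In that case, for every schedule satisfying Assumption 2, all maximal solutions of (11) are defined for all $t\ge0$, the estimate $\hat x$ is continuous, and*
$$\|\hat x(t)-x(t)\|\le\zeta(t)\le Ce^{-\lambda\max\{t-T,0\}}\zeta(0)+C\varepsilon.\tag{12}$$
*The observer uses neither $T$ nor $\varepsilon$. The constant $C$ is independent of $T$, $\varepsilon$, $\lambda$, the schedule, the input and the initial conditions. The same conclusions hold for all locally bounded inputs.*

*Proof.* See Appendix D. ∎

**Remark 6.** The shift by $T$ in (12) is unavoidable, since the first samples may arrive at time $T$. If the observer receives the input with an error of at most $\varepsilon_u$, then each block of the memory error drifts by at most $CT\varepsilon_u$ between samples. Also, inequality (17) below acquires a term $C\varepsilon_u$. The same proof then gives (12) with $\varepsilon$ replaced by $\varepsilon+(T+1/\lambda)\varepsilon_u$.

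## VI. Examples and Application to Attitude Estimation

### A. Examples

Appendix C shows that $L(T)\asymp T^\kappa$ for degree $\kappa$, and that $L$ grows exponentially for exponential type. The type can therefore be read from the variational equation. The following systems all satisfy Assumption 1.

1) *Attitude:* $\dot R=R\omega^\times$ is rotational, so $\kappa=0$.

2) *Unicycle:* Let $\dot\xi=u_1(\cos\psi,\sin\psi)$ and $\dot\psi=u_2$, with the position $\xi$ on a torus. A heading variation stays constant and causes at most linear growth of the position variation. Straight motion attains this growth, so $\kappa=1$.

3) *Trailer angle:* Let $\dot\psi=u_2-u_1\sin\psi$ on the circle. At $\psi=0$ with $u=(-1,0)$, variations grow like $e^t$. The system is of exponential type.

4) *Every degree:* On the $(\kappa+1)$-torus, let $\dot x_1=u_1$ and $\dot x_{j+1}=u_{j+1}\sin x_j$ for $1\le j\le\kappa$. The variational equation is strictly triangular with bounded coefficients, so $L(T)=O(T^\kappa)$. At the origin, with $u_1=0$ and the other inputs equal and constant, it is a multiple of one nilpotent Jordan block. Hence the degree is $\kappa$.

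The first three systems come from actions of $SO(3)$, $SE(2)$ and $PSL(2,\mathbb R)$, so all three admit synchronous models [10]. Their optimal noise gains nevertheless grow in three different ways.

### B. Attitude Sensors

Consider $\dot R=R\omega^\times$ with $\|\omega\|\le1$, and let $d$ be the rotation angle. Recent observers use scalar measurements in place of full vectors; see, for instance, [22]. Since $SO(3)$ embeds in $\mathbb R^5$, five suitable scalar channels determine the attitude when they are sampled together. With independent sampling, the way the channels are grouped matters.

**Theorem 3.** *Let $m_1\ge\dots\ge m_N\ge1$, with $m_2:=0$ if $N=1$. Smooth sensors $h_i:SO(3)\to\mathbb R^{m_i}$ with $\sup_T\Gamma(T)<\infty$ exist if and only if*
$$m_1\ge5\qquad\text{or}\qquad m_2\ge3.\tag{13}$$
*If (13) fails, then for all continuous sensors with these channel counts and all $T\ge2N\pi$, there are a $T$-periodic angular velocity and a $T$-periodic schedule under which two trajectories, always $180^\circ$ apart, produce identical noise-free samples.*

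*Proof.* See Appendix E. ∎

**Remark 7.** The sensors may be arbitrarily nonlinear, but they are defined on all of $SO(3)$. A unit-vector measurement counts as three channels. The obstruction for four channels rests on a theorem of González [23].

## VII. Conclusion

For bracket-generating driftless systems on compact manifolds with exact inputs, the optimal worst-case noise gain can stay bounded under slow sampling only for actions of compact Lie groups. Otherwise it grows at least linearly in the sampling gap. With equivariant sensors that jointly embed the state, it grows like an integer power or exponentially. Whenever the gain is bounded, the observer (11) achieves a bounded gain with global exponential stability and a continuous estimate.

Drift, noncompact state spaces and average-case performance are not treated. The observer's constants are not optimized, and the set $\Theta$ may be large in high dimension.

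## Appendix A. Proof of Proposition 1

*Step 1: Factorization and upper bound.* Write $\mathfrak A:=\operatorname{span}\mathcal H=\mathfrak A_0\oplus\mathfrak N$. The projection $\pi$ onto $\mathfrak A_0$ is an algebra homomorphism. For $g,g'\in\mathcal H$,
$$|\operatorname{tr}(\pi(g)g')|=|\operatorname{tr}(gg')|\le n.$$
By (1), the functionals $\operatorname{tr}(\,\cdot\,g')$ separate the points of $\mathfrak A_0$. Hence the group $\pi(\mathcal H)$ is bounded, and its closure is a compact group.

Put $w(g):=g\pi(g)^{-1}\in I+\mathfrak N$. Then $w(gg')=w(g)\,\pi(g)w(g')\pi(g)^{-1}$. For $p_t=s_1\cdots s_t$, with $p_0=I$, this gives
$$w(p_m)=(I+Z_1)\cdots(I+Z_m),\qquad Z_t:=\pi(p_{t-1})(w(s_t)-I)\pi(p_{t-1})^{-1}.\tag{14}$$
When the $s_t$ lie in a bounded subset of $\mathcal H$, the $Z_t\in\mathfrak N$ are uniformly bounded. Since $\mathfrak N^{\kappa+1}=0$, expanding (14) gives $\|p_m\|=O(m^\kappa)$. The lower bound is trivial for $\kappa=0$, so assume $\kappa\ge1$.

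*Step 2: Removing the bounded directions.* The group $\mathcal H$ acts on $V:=\mathfrak N/\mathfrak N^2$ by conjugation, written $g\cdot v$. Conjugation by $I+\mathfrak N$ is trivial on $V$, so $g$ and $\pi(g)$ act identically. By Step 1, $V$ has an invariant inner product. Let $\beta(g)\in V$ be the class of $w(g)-I$. Then
$$\beta(gg')=\beta(g)+g\cdot\beta(g').\tag{15}$$
Define
$$\mathcal D:=\{\xi\in V:\sup_{g\in\mathcal H}\langle\xi,\beta(g)\rangle<\infty\}.$$
This is a convex cone. It is invariant because $\langle g\cdot\xi,\beta(g')\rangle=\langle\xi,\beta(g^{-1}g')-\beta(g^{-1})\rangle$.

We claim that $\mathcal D$ is a subspace. Let $\xi\in\mathcal D$, and let $\bar\xi$ be its Haar average under the closure of the acting orthogonal group. Haar measure has full support, so $\bar\xi$ lies in the relative interior of the closed convex hull of $\mathcal H\cdot\xi$. A convex set and its closure have the same relative interior. Hence $\bar\xi$ and $\bar\xi-\tau(\xi-\bar\xi)$ belong to $\operatorname{conv}(\mathcal H\cdot\xi)\subset\mathcal D$ for small $\tau>0$. Since $\bar\xi$ is fixed, $g\mapsto\langle\bar\xi,\beta(g)\rangle$ is a homomorphism into $\mathbb R$. It is bounded above, so it vanishes. Therefore $\langle-\tau\xi,\beta(g)\rangle$ is bounded above, which proves the claim.

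It follows that the orthogonal projection $\beta_{\mathcal D}$ of $\beta$ onto $\mathcal D$ is bounded. The affine isometric action $v\mapsto g\cdot v+\beta_{\mathcal D}(g)$ on $\mathcal D$ thus has a bounded orbit, and it fixes the circumcenter $v_*$ of that orbit. So $\beta_{\mathcal D}(g)=v_*-g\cdot v_*$.

Choose $Y\in\mathfrak N$ with class $v_*$, and replace $\mathfrak A_0$ by $(I+Y)\mathfrak A_0(I+Y)^{-1}$. This replaces $w(g)$ by
$$w(g)\,\pi(g)(I+Y)\pi(g)^{-1}(I+Y)^{-1},$$
and hence $\beta(g)$ by $\beta(g)+g\cdot v_*-v_*=\beta(g)-\beta_{\mathcal D}(g)$. Step 1 remains valid for the new complement. We may therefore assume that $\beta$ takes values in the invariant subspace $W:=\mathcal D^\perp$, and that $\sup_g\langle\xi,\beta(g)\rangle=\infty$ for every nonzero $\xi\in W$. By compactness of the unit sphere of $W$, there is a finite set $S_0\subset\mathcal H$ such that
$$\max_{s\in S_0}\langle\xi,\beta(s)\rangle\ge\|\xi\|\qquad\text{for all }\xi\in W.\tag{16}$$

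*Step 3: A nonzero iterated integral.* Let $\widetilde W\subset\mathfrak N$ be the preimage of $W$. The elements $g-\pi(g)=(w(g)-I)\pi(g)$ span $\mathfrak N$, and $w(g)-I\in\widetilde W$. Since $\widetilde W$ is invariant under conjugation by $\pi(\mathcal H)$, the factors $\pi(g)$ in a product can be moved to the right. Thus
$$0\ne\mathfrak N^\kappa\subset\operatorname{span}\big(\widetilde W^\kappa\pi(\mathcal H)\big).$$
A product of $\kappa$ elements of $\mathfrak N$ depends only on their classes in $V$. Multiplication therefore defines a nonzero multilinear map $B:W^\kappa\to\mathfrak N^\kappa$. For $\nu\in L^2([0,1];W)$, put
$$J(\nu):=\int_{0<t_1<\dots<t_\kappa<1}B(\nu(t_1),\dots,\nu(t_\kappa))\,dt_1\cdots dt_\kappa.$$
Choose $v_1,\dots,v_\kappa$ with $B(v_1,\dots,v_\kappa)\ne0$, and let $\nu=\tau_jv_j$ on the $j$-th of $\kappa$ equal subintervals. Then $J(\nu)$ is a homogeneous polynomial in $\tau$. Its coefficient of $\tau_1\cdots\tau_\kappa$ is $\kappa^{-\kappa}B(v_1,\dots,v_\kappa)\ne0$. Hence we can fix $\nu$ with $J(\nu)\ne0$ and $\|\nu(t)\|\le1$. Put $X(t):=\int_0^t\nu$.

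*Step 4: Tracking the path by a product.* We use a greedy choice, as in Blackwell's approachability argument [24]. Fix $m$. Given $p_t=s_1\cdots s_t$, put
$$\xi_t:=mX(t/m)-\beta(p_t)\in W.$$
Applying (16) to $p_t^{-1}\cdot\xi_t$, choose $s_{t+1}\in S_0$ with $\langle\xi_t,p_t\cdot\beta(s_{t+1})\rangle\ge\|\xi_t\|$. The increments of $mX(t/m)$ have norm at most one, so (15) gives $\langle\xi_t,\xi_{t+1}-\xi_t\rangle\le0$. Therefore $\|\xi_{t+1}\|^2\le\|\xi_t\|^2+C$. Since $\xi_0=0$, we obtain $\max_{t\le m}\|\xi_t\|=O(\sqrt m)$.

Let $\nu_m$ equal $p_{t-1}\cdot\beta(s_t)$, which is the class of $Z_t$, on $((t-1)/m,t/m]$. These functions are uniformly bounded. The primitive of $\nu_m$ at $t/m$ is $\beta(p_t)/m$, so the primitives converge uniformly to $X$. Hence $\nu_m\to\nu$ weakly in $L^2$. Their $\kappa$-fold tensor powers converge weakly in $L^2([0,1]^\kappa)$, as one sees by testing against product functions. Consequently $J(\nu_m)\to J(\nu)$.

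Expanding (14) now gives
$$m^{-\kappa}w(p_m)=m^{-\kappa}\sum_{t_1<\dots<t_\kappa}Z_{t_1}\cdots Z_{t_\kappa}+O(1/m)=J(\nu_m)+O(1/m).$$
The limit is nonzero and $\pi(p_m)^{-1}$ is bounded, so $\|p_m\|\ge cm^\kappa$ for large $m$. Finally, $S_0\subset S^{r_0}$ for some $r_0$, so $p_m\in S^{r_0m}$. The sets $S^m$ increase with $m$, and the lower bound follows for all $m$. ∎

## Appendix B. Proof of Proposition 2

Clearly (a) implies (b). Under (c), the closed group generated by the $e^{tA_j}$ is a compact connected Lie group that preserves $F(M)$. It is transitive by (F2), so (d) holds. Under (d), averaging produces an invariant Riemannian metric, and (a) follows. It remains to prove that (b) implies (c).

By the Arzelà–Ascoli theorem, the uniform closure $\overline G$ is a compact group acting continuously on $M$. Let $\mathcal E$ be the family of continuous maps $F:M\to\mathbb R^q$, with $q$ arbitrary, such that $F(gx)=\rho(g)F(x)$ for some continuous orthogonal representation $\rho$ of $\overline G$. This family is closed under stacking.

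By the Peter–Weyl theorem, the finite-dimensional invariant subspaces of $C(M)$ have dense union. Evaluation on such a subspace, equipped with an invariant inner product, gives a member of $\mathcal E$. Hence $\mathcal E$ separates points.

Let $F\in\mathcal E$. The continuous one-parameter group $\rho(e^{tf_j})$ equals $e^{tA_j}$ for a skew-symmetric $A_j$. Composing $F$ with a map from (F3) gives $e^{\tau_rA_{j_r}}\cdots e^{\tau_1A_{j_1}}F(x_0)$, which is smooth in $\tau$. A submersion has smooth local sections, so $F$ is smooth. Differentiation gives $DFf_j=A_jF$. By transitivity, $F$ has constant rank.

Choose $F\in\mathcal E$ of maximal rank. For any $F'\in\mathcal E$, the map $(F,F')$ has the same rank, so $DF'$ vanishes on $\ker DF$. If the rank were less than $n$, a fiber of $F$ would contain a nonconstant smooth curve. Every $F'\in\mathcal E$ would be constant on this curve, contradicting separation of points. Thus $F$ is an immersion.

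An immersion is locally injective, so the pairs $x\ne x'$ with $F(x)=F(x')$ form a compact set. Finitely many members of $\mathcal E$ separate all these pairs. Stacking them with $F$ gives the required embedding. ∎

## Appendix C. Proof of Theorem 1

*Step 1: Growth of $L$.* Let
$$S:=\{Dg(x_0):g\in G_{2T_0+1},\ gx_0=x_0\},\qquad\Lambda(m):=\sup_{s\in S^m}\|s\|.$$
The set $S$ is bounded, contains $I$ and is closed under inversion. By (F2), choose for each $x$ a map $c_x\in G_{T_0}$ with $c_xx_0=x$, taking $c_{x_0}$ to be the identity.

Write $g\in G_m$ as $g_m\cdots g_1$ with $g_t\in G_1$. For $x\in M$, put $x^0=x$ and $x^t=g_tx^{t-1}$. Then
$$g=c_{x^m}\,(c_{x^m}^{-1}g_mc_{x^{m-1}})\cdots(c_{x^1}^{-1}g_1c_{x^0})\,c_x^{-1}.$$
Each factor in parentheses fixes $x_0$, and its derivative there lies in $S$. Hence $S$ generates $\mathcal H$, and
$$L(m)\le L(T_0)^2\Lambda(m),\qquad\Lambda(m)\le L((2T_0+1)m).$$
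For a system of degree $\kappa$, Proposition 1 gives $L(T)\asymp T^\kappa$. For a system of exponential type, some element of the group $\mathcal H$ has spectral radius greater than one. Its powers give $L(T)\ge ce^{\mu T}$ for some $\mu>0$.

*Step 2: Lower bounds.* Let $\ell_0>0$ be a common Lipschitz constant of the sensors. Taking all $g_i$ equal and using $G_T=G_T^{-1}$ gives $a(G_T)\le\ell_0/L(T)$. By (6), $\Gamma(T)\ge L(T/(2N))/\ell_0$. This proves the lower bounds in items 1 and 2.

*Step 3: Upper bounds.* Suppose Assumption 3 holds. For any $y,y'\in M$ there is $y''\in M$ with
$$h_i(y'')=h_i(y'),\qquad d(y,y'')\le C\|h_i(y)-h_i(y')\|.$$
To find it, join $h_i(y)$ to $h_i(y')$ by a shortest path in the compact submanifold $h_i(M)$, and lift this path from $y$ orthogonally to the fibers of $h_i$. Compactness makes $C$ uniform.

Apply this to $y=g_ix$ and $y'=g_ix'$, where $g_i\in G_T$. By equivariance, $h_i(x')=h_i(g_i^{-1}y'')$. Therefore
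$$\|h_i(x)-h_i(x')\|\le\ell_0L(T)\,d(y,y'')\le CL(T)\Delta_{\mathbf g}(x,x').$$
Since $(h_1,\dots,h_N)$ is an embedding, $d(x,x')\le CL(T)\Delta_{\mathbf g}(x,x')$. By (6), $\Gamma(T)\le CL(T)$, which completes items 1 and 2.

*Step 4: Items 3 and 4.* Item 3 follows from Step 1, Proposition 2 and the lower bounds.

If the system is not rotational, then $G$ is not equicontinuous. Since $G=G^{-1}$, there is $\delta_0>0$ such that $d(gx,gx')$ can be made arbitrarily small with $g\in G$ and $d(x,x')\ge2\delta_0$. Given $\varepsilon>0$, make it at most $2\varepsilon/\ell_0$. Then (5), with all $g_i=g$, gives $E(T,\varepsilon)\ge\delta_0$ whenever $g\in G_{T/(2N)}$. ∎

## Appendix D. Proof of Theorem 2

*Step 1: Necessity.* Suppose $\Gamma(T)\le\Gamma_*$ for all $T$. The system is rotational by Theorem 1. By (6), $a(G_T)\ge1/\Gamma_*$ for all $T$. By density, $a(K)\ge1/\Gamma_*$, and Lemma 2 gives Assumption 4.

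Conversely, (12) implies that $\Gamma$ is bounded. It remains to analyze (11) under Assumption 4, for a locally bounded input.

*Step 2: Solutions.* The flow and switch sets of (11b) cover the state space. The states $Q,z,\theta$ stay in compact sets. A bounded time interval contains finitely many samples, and on it $\mu_\phi$ has a bounded rate of change along flows. A switch resets $\mu_\phi$ to zero. Hence two switches with no sample between them are separated by a time bounded away from zero on that interval. Jumps therefore cannot accumulate, and maximal solutions exist for all $t\ge0$.

Neither kind of jump changes $\hat x$, so $\hat x$ is continuous. Put $s:=\|z-x\|$. Since $\theta$ is skew-symmetric and $\|z\|=1$, we have $\|\hat x-x\|\le s+\|\theta\|_F\le\zeta$. Along flows, $\|\theta\|_F$ decays at the exact rate $\lambda$, because $[A(u),\theta]$ is orthogonal to $\theta$.

*Step 3: Memory error.* Along flows, $\frac d{dt}(Q_ix)=0$. At a sample of sensor $i$, the $i$-th block of $\Psi_Q(x)-\hat y$ becomes $-v_k^i$. Thus $\eta(t)\le\eta(0)+\sqrt N\varepsilon$ always, and $\eta(t)\le\sqrt N\varepsilon$ for $t>T$.

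*Step 4: Contraction.* Suppose $s\le r$. Put $b=\Psi_Q(z)-\Psi_Q(x)$ and $b'=D\Psi_Q(z)\Pi_z(z-x)$. By (8) and (9), $\|b'-b\|\le\|b\|/2$ and $\|b'\|\le\ell s$. Hence
$$\langle z-x,\nabla(\tfrac12\phi^2)(z)\rangle=\langle b',\,b+\Psi_Q(x)-\hat y\rangle\ge\tfrac12\alpha^2s^2-\ell s\eta.$$
Since $A(u)$ is skew-symmetric, it follows that, almost everywhere along flows with $s\le r$,
$$\dot s\le-\lambda(s-\gamma\eta).\tag{17}$$

*Step 5: Switches.* We claim that if $\eta\le\bar\eta$ from time $t_0$ onward, then $U:=s+\|\theta\|_F$ satisfies
$$U(t)\le Ce^{-\lambda(t-t_0)}U(t_0)+C\bar\eta,\qquad t\ge t_0.\tag{18}$$
If $\bar\eta>\eta_0$, this follows from $U\le2+\theta_M$. Suppose $\bar\eta\le\eta_0$. By (10), $\eta_0=\alpha^2\delta/(8\ell^2)\le\delta/8$. The choice of $\Theta$ gives $\min_\Theta\phi\le2\eta_0$, and (8) gives $\alpha s-\eta_0\le\phi(z)\le\ell s+\eta_0$. Three facts follow.

- In the flow set, $\alpha s\le\delta+3\eta_0\le\alpha r$. Thus (17) holds along every flow.
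- If $s\le s_0$, then $\mu_\phi\le\delta/2+\delta/8<\delta$, so no switch is possible. This region is invariant, by (17) and $\gamma\eta_0=s_0/2$.
- After a switch, $s\le3\eta_0/\alpha\le s_0$.

Hence at most one switch occurs from $t_0$ onward. Until then, (17) and Step 2 give $U(t)\le e^{-\lambda(t-t_0)}U(t_0)+\gamma\bar\eta$. If a switch occurs at $t_1$, then just before it
$$s_0<s\le e^{-\lambda(t_1-t_0)}s(t_0)+s_0/2.$$
Thus $1\le(2/s_0)e^{-\lambda(t_1-t_0)}s(t_0)$. After the switch,
$$U(t)\le(s_0+\theta_M)e^{-\lambda(t-t_1)}+\gamma\bar\eta\le2\Big(1+\frac{\theta_M}{s_0}\Big)e^{-\lambda(t-t_0)}s(t_0)+\gamma\bar\eta.$$
This proves (18), with $C$ depending only on $\alpha,\ell,r,\theta_M$.

Apply (18) with $t_0=0$ and $\bar\eta=\eta(0)+\sqrt N\varepsilon$. It gives $\zeta(t)\le C(\zeta(0)+\varepsilon)$ for all $t$. Then apply it with $\bar\eta=\sqrt N\varepsilon$ and $t_0\downarrow T$. Together with Step 3, these two bounds give (12). ∎

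## Appendix E. Proof of Theorem 3

Here $G=G_\pi$ is the group of right translations of $SO(3)$.

If $m_2\ge3$, take $h_i(R)=R^\top r_i$ for $i=1,2$, with $r_1,r_2$ orthonormal, and set all other channels to zero. Since $h_i(RQ_i)=Q_i^\top h_i(R)$, Assumption 4 holds.

If $m_1\ge5$, use Hopf's embedding (see [25]). The map $R\mapsto(R^\top r_1,R^\top r_2)/\sqrt2$ embeds $SO(3)$ in $\mathbb S^5$ and misses a point. Stereographic projection from that point gives an embedding $h_1$ into $\mathbb R^5$, and Assumption 4 holds again. In both cases Theorem 2 applies.

For the converse we need two facts. A *half-turn* is a rotation through $\pi$.

*Fact 1. For every continuous $h:SO(3)\to\mathbb R^2$ and every half-turn $P$, there is $R$ with $h(PR)=h(R)$.*

Otherwise, $\chi(R):=h(PR)-h(R)$ is a nowhere vanishing complex function. Since $SO(3)$ has finite fundamental group, $\chi$ has a continuous real argument $\vartheta$. From $\chi(PR)=-\chi(R)$ and connectedness, $\vartheta(PR)-\vartheta(R)$ is a constant odd multiple of $\pi$. Replacing $R$ by $PR$ changes the sign of this constant, a contradiction.

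*Fact 2. For every continuous $h:SO(3)\to\mathbb R^4$, there are a half-turn $P$ and a rotation $R$ with $h(PR)=h(R)$.*

González proved that there is no continuous map $\sigma$ from $\{(R,R')\in SO(3)^2:R\ne R'\}$ to $\mathbb S^3$ satisfying $\sigma(R',R)=-\sigma(R,R')$ [23, Theorems 1.4 and 2.1].

Given $R\ne R'$, let $Y$ be a $4\times2$ matrix whose columns are unit quaternions representing $R$ and $R'$. It has rank two. The columns of $Y(Y^\top Y)^{-1/2}$ are orthonormal, so they represent rotations $\tilde R,\tilde R'$ for which $\tilde R'\tilde R^\top$ is a half-turn. This operation commutes with changing the signs of the columns and with exchanging them. Thus $(R,R')\mapsto(\tilde R,\tilde R')$ is well defined, continuous, and commutes with exchange. If Fact 2 failed, then
$$\sigma(R,R'):=\frac{h(\tilde R)-h(\tilde R')}{\|h(\tilde R)-h(\tilde R')\|}$$
would contradict González's theorem.

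Now suppose (13) fails, so that $m_1\le4$ and $m_i\le2$ for $i\ge2$. Pad the sensors with zero channels where needed. Fact 2 gives a half-turn $P$ and a rotation $R_1$ with $h_1(PR_1)=h_1(R_1)$. For this same $P$, Fact 1 gives rotations $R_i$ with $h_i(PR_i)=h_i(R_i)$ for all $i\ge2$.

For $T\ge2N\pi$, right translation by each $R_i$ belongs to $G_{T/(2N)}$. Use the periodic input and schedule from the proof of Lemma 1, with initial attitudes $I$ and $P$. The two trajectories are $R(t)$ and $PR(t)$, and their noise-free samples coincide. In particular, $E(T,0)\ge\pi/2$ and $\Gamma(T)=\infty$. ∎
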